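\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Uball}{{\mathbb B}}
\newcommand{\nullv}{\mathbf{0}}
\newcommand{\IGE}{{\rm IGE}}
\newcommand{\Sol}{{\rm Sol}}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}(#1,#2)}
\newcommand{\exc}[2]{{\rm exc}(#1,#2)}
\newcommand{\Tang}[2]{{\rm T}(#1;#2)}
\newcommand{\WIang}[2]{{\rm I_w}(#1;#2)}
\newcommand{\incr}{{\rm inc}_C(F;S;\bar x)}
\newcommand{\FuD}{\widehat{\partial}^{+}}

\title[On set-inclusive constraint systems]{On the tangential approximation
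of set-inclusive constraint systems: a one-step proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
A theorem of Uderzo gives an inner approximation, in terms of outer
prederivatives, of the contingent cone to the solution set of an inclusion
$F(x)\subseteq C$, where $F$ is a metrically $C$-increasing set-valued
mapping. Its proof rests on an error bound obtained from the Ekeland
variational principle. In this paper it is shown that a single application of
the metric increase property, with a suitable radius, already yields an exact
solution. A short and elementary proof of the theorem follows, which needs
neither a variational principle nor an iteration. The semicontinuity
hypotheses of the theorem turn out to be superfluous. The related error bound,
contingent cone formula and basic optimality condition are also recovered.
\end{abstract}

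\maketitle

\begin{flushright}
{\small ``Frustra fit per plura quod potest fieri per pauciora'',\\
William of Ockham, {\it Summa logicae}, I, 12.}
\end{flushright}


\section{Introduction}\label{Sect1}

Theorems describing the tangent directions to a feasible region usually follow
a pattern that goes back to Lyusternik. A step of length $t$ along a solution
of the approximated system violates the constraints by $o(t)$. One then has to
restore feasibility by a correction of size $o(t)$. The second task is the
hard one, and it is commonly accomplished by an infinite iteration or by a
variational principle.

This paper deals with a class of systems for which the correction takes one
step. Given $F:\R^n\rightrightarrows\R^m$, a nonempty set $S\subseteq\R^n$ and
a nonempty closed convex cone $C\subseteq\R^m$, consider the set-inclusive
generalized equation
\begin{equation}\tag{IGE}
  \text{find $x\in S$ such that } F(x)\subseteq C,
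\end{equation}
whose solution set will be denoted by $\Sol$. For instance, requiring an
uncertain constraint $f(x,\omega)\in C$ to hold in every scenario
$\omega\in\Omega$ leads to $(\IGE)$ with $F(x)=f(x,\Omega)$.

The main result of Uderzo's paper \cite{Uder18}, its Theorem 3.3, concerns a
mapping $F$ which is metrically $C$-increasing around a solution $\bar x$ and
has an outer prederivative $H$ there. Under semicontinuity assumptions on $F$,
it states that a direction $v$ with $H(v)\subseteq C$ is tangent to $\Sol$ if
it is weakly feasible for $S$. When $H$ is Lipschitz, it is enough that $v$ be
tangent to $S$. (See also the journal article \cite{Uder22}. Statement numbers
and comparisons of proofs refer here to the preprint of November 2018.)

The proof in \cite{Uder18} goes through an error bound for the function
$\phi(x)=\sup_{y\in F(x)}\dist{y}{C}$, adapted from \cite{Uder19}.
Semicontinuity is transferred from $F$ to $\phi$, the Ekeland principle is
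applied on a ball, and calculus rules for the excess are combined with a case
analysis. Among later works, \cite{Uder19b} treats concave mappings by convex
analysis, while \cite[Proposition 3.1]{Uder24} obtains an error bound from a
pointwise increase property through a Caristi-type form of the Ekeland
principle.

The simplification proposed here comes from the choice of a radius. In
\cite{Uder18} the increase property, with constant $\alpha>1$, is applied at
an Ekeland point $x$ with $r=\phi(x)$, in order to make $\phi$ decrease. If it
is applied instead at the starting point $x$ with $r=\phi(x)/(\alpha-1)$, it
produces a point $z$ such that the $\alpha r$-enlargement of $F(z)$ lies in
the $\alpha r$-enlargement of $C$. Since $C$ is closed and convex, the two
enlargements cancel, and $z$ is a solution.

Both ingredients have precedents. The cancellation is a case of
R{\aa}dstr\"om's law \cite{Rads52} (see \cite{DurFlo23} for conic versions),
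which is used in \cite[Section 2]{Uder18} for another purpose, namely to
characterize metrically increasing fans. A one-step derivation of an error
bound appears in \cite[Proposition 2.9]{Uder15} for the different class of
set-covering mappings. To the best of the present author's knowledge, it has
not been observed before that metric $C$-increase solves $(\IGE)$ in one step.

The paper is organized as follows. Section \ref{Sect2} recalls the definitions
and proves the cancellation law. Section \ref{Sect3} contains the one-step
correction and the tangential approximations. Section \ref{Sect4} records a
consequence for optimization. The entire proof of the main theorem consists of
the proofs of Lemma \ref{lem:cancel}, Proposition \ref{pro:onestep} and
Theorem \ref{thm:main}.


\section{Analysis tools}\label{Sect2}

The Euclidean norm and inner product are written $|\cdot|$ and
$\langle\cdot,\cdot\rangle$, and $\Uball$ is the closed unit ball. For a set
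$A$ and $r\ge0$, put $\ball{A}{r}=\{y:\ \dist{y}{A}\le r\}$, where
$\dist{y}{\varnothing}=+\infty$. In particular, $\ball{x}{r}$ is a closed
ball, and $\ball{C}{r}=C+r\Uball$ because $C$ is closed. The excess of $A$
over $C$ is $\exc{A}{C}=\sup_{y\in A}\dist{y}{C}$, taken to be $0$ if $A$ is
empty. The cone $C$ satisfies $C+C=C$ and $tC=C$ for $t>0$. It need not be
pointed, and neither $S$ nor the values of any mapping need be closed.

\subsection{Cancellation of enlargements}

The next lemma is classical \cite{Rads52}. The device in its proof, pushing a
point away from $C$, is also used in \cite[Lemma 2.1]{Uder19}.

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $A\subseteq\R^m$ and $\rho>0$. If
$\ball{A}{\rho}\subseteq\ball{C}{\rho}$, then $A\subseteq C$.
\end{lemma}

\begin{proof}
Suppose that $y\in A\setminus C$. Let $p$ be the point of $C$ nearest to $y$,
and let $u=(y-p)/|y-p|$. By convexity, every $c\in C$ satisfies
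$\langle u,p-c\rangle\ge0$, so
$$
  |y+\rho u-c|\ge\langle u,y+\rho u-c\rangle\ge|y-p|+\rho.
$$
Thus $y+\rho u$ lies in $\ball{A}{\rho}$ but not in $\ball{C}{\rho}$, a
contradiction.
\end{proof}

\subsection{Metric increase}

The following notion is the one used in \cite{Uder18}. For $S=\R^n$ it comes
from \cite{Uder19}.

\begin{definition}[Metric $C$-increase]\label{def:incr}
Let $F(\bar x)\ne\varnothing$. The mapping $F$ is {\it metrically
$C$-increasing} around $\bar x$ relative to $S$ if there are constants
$\alpha>1$ and $\delta>0$ such that, for every $x\in\ball{\bar x}{\delta}\cap
S$ and every $r\in(0,\delta)$, some $z\in\ball{x}{r}\cap S$ satisfies
\begin{equation}\label{in:incr}
  \ball{F(z)}{\alpha r}\subseteq\ball{F(x)+C}{r}.
\end{equation}
The supremum of all such $\alpha$ is denoted by $\incr$.
\end{definition}

\subsection{Tangent cones and prederivatives}

Let $\bar x\in A\subseteq\R^n$. The {\it contingent cone} $\Tang{A}{\bar x}$
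consists of the vectors $v$ for which there are $t_k\downarrow0$ and $v_k\to
v$ with $\bar x+t_kv_k\in A$ for all $k$ (see \cite{AubFra90}). The {\it weak
feasible direction cone} $\WIang{A}{\bar x}$ consists of those $v$ for which
one can take $v_k=v$ for all $k$.

For $H:\R^n\rightrightarrows\R^m$ and $K\subseteq\R^m$, put
$H^{+1}(K)=\{v:\ H(v)\subseteq K\}$. The mapping $H$ is {\it positively
homogeneous} if $\nullv\in H(\nullv)$ and $H(tv)=tH(v)$ for all $v$ and all
$t>0$. It is {\it Lipschitz}, with constant $\kappa\ge0$, if it is so for the
Hausdorff distance, that is,
$$
  H(v')\subseteq\ball{H(v)}{\kappa|v'-v|},\quad\forall v,v'\in\R^n.
$$
Ioffe's prederivatives \cite{Ioff81} will be used in the form adopted in
\cite{Uder18}.

\begin{definition}[Prederivatives]\label{def:preder}
Let $F(\bar x)\ne\varnothing$. A positively homogeneous mapping $H$ is an {\it
outer prederivative} of $F$ at $\bar x$ if, for each $\epsilon>0$, all $x$
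sufficiently close to $\bar x$ satisfy
$$
  F(x)\subseteq F(\bar x)+H(x-\bar x)+\epsilon|x-\bar x|\Uball.
$$
It is an {\it inner prederivative} if the same holds for the inclusion
$$
  F(\bar x)+H(x-\bar x)\subseteq F(x)+\epsilon|x-\bar x|\Uball.
$$
\end{definition}


\section{Tangential approximation via one-step corrections}\label{Sect3}

The first result takes the place of the variational argument.

\begin{proposition}[One-step correction]\label{pro:onestep}
Let $F$ be metrically $C$-increasing around $\bar x$ relative to $S$, with
constants $\alpha$ and $\delta$. If $x\in\ball{\bar x}{\delta}\cap S$,
$r\in(0,\delta)$ and
$$
  F(x)\subseteq C+(\alpha-1)r\Uball,
$$
then there exists $z\in\Sol$ with $|z-x|\le r$.
\end{proposition}

\begin{proof}
Take $z\in\ball{x}{r}\cap S$ satisfying \eqref{in:incr}. Since
$F(x)+C\subseteq C+(\alpha-1)r\Uball$, the triangle inequality gives
$$
  \ball{F(z)}{\alpha r}\subseteq\ball{F(x)+C}{r}\subseteq\ball{C}{\alpha r}.
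$$
By Lemma \ref{lem:cancel}, $F(z)\subseteq C$.
\end{proof}

The main theorem can now be proved.

\begin{theorem}[Inner tangential approximation]\label{thm:main}
Let $\bar x\in\Sol$. Suppose that:

(i) $F$ is metrically $C$-increasing around $\bar x$ relative to $S$;

(ii) $H$ is an outer prederivative of $F$ at $\bar x$.

\noindent Then
\begin{equation}\label{in:main1}
  H^{+1}(C)\cap\WIang{S}{\bar x}\subseteq\Tang{\Sol}{\bar x}.
\end{equation}
If, moreover,

(iii) $H$ is Lipschitz,

\noindent then
\begin{equation}\label{in:main2}
  H^{+1}(C)\cap\Tang{S}{\bar x}\subseteq\Tang{\Sol}{\bar x}.
\end{equation}
\end{theorem}

\begin{proof}
Let $v$ belong to the left side of \eqref{in:main1} or, under (iii), to that
of \eqref{in:main2}. As $H(v)\subseteq C$, there are $t_k\downarrow0$, $v_k\to
v$ and $\kappa\ge0$ such that
$$
  x_k:=\bar x+t_kv_k\in S
  \qquad\text{and}\qquad
  H(v_k)\subseteq C+\kappa|v_k-v|\Uball.
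$$
Indeed, in the first case one takes $v_k=v$, and in the second case $\kappa$
is a Lipschitz constant of $H$. Since $|x_k-\bar x|=O(t_k)$, hypothesis (ii)
provides positive numbers $\epsilon_k\to0$ such that, for all large $k$,
$$
  F(x_k)\subseteq F(\bar x)+t_kH(v_k)+\epsilon_kt_k\Uball
  \subseteq C+t_k\bigl(\kappa|v_k-v|+\epsilon_k\bigr)\Uball,
$$
where the second inclusion uses $F(\bar x)\subseteq C$. With $\alpha$ and
$\delta$ given by (i), put
$$
  r_k=\frac{t_k\bigl(\kappa|v_k-v|+\epsilon_k\bigr)}{\alpha-1}=o(t_k).
$$
For large $k$ one has $x_k\in\ball{\bar x}{\delta}\cap S$ and
$r_k\in(0,\delta)$, so Proposition \ref{pro:onestep} yields $z_k\in\Sol$ with
$|z_k-x_k|\le r_k$. Hence $(z_k-\bar x)/t_k=v_k+(z_k-x_k)/t_k\to v$, which
means that $v\in\Tang{\Sol}{\bar x}$.
\end{proof}

\begin{remark}
(i) Theorem 3.3 of \cite{Uder18} has the same two conclusions. Besides the
above hypotheses, it assumes that $F$ is lower semicontinuous near $\bar x$
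and Hausdorff $C$-upper semicontinuous at $\bar x$. It also carries the
standing assumptions that $S$ and the values of the mappings are closed and
that $C$ is pointed. None of these has been used.

(ii) The argument does use the fact that $\delta$ in Definition \ref{def:incr}
is independent of $x$. No claim is made about the pointwise property studied in
\cite{Uder24}, where the admissible radii depend on the point.
\end{remark}

The error bound of \cite[Theorem 3.1]{Uder18} was not needed, but it follows
with the same constant and without lower semicontinuity. Recall that $F$ is
{\it Hausdorff $C$-upper semicontinuous} at $\bar x$ if, for each
$\epsilon>0$, one has $F(x)\subseteq F(\bar x)+C+\epsilon\Uball$ for all $x$
near $\bar x$.

\begin{corollary}[Local error bound]\label{cor:erbo}
Let $F$ be Hausdorff $C$-upper semicontinuous at $\bar x\in\Sol$ and
metrically $C$-increasing around $\bar x$ relative to $S$. Then, for each
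$\alpha\in(1,\incr)$, all $x\in S$ near $\bar x$ satisfy
$$
  \dist{x}{\Sol}\le\frac{\exc{F(x)}{C}}{\alpha-1}.
$$
\end{corollary}

\begin{proof}
Inclusion \eqref{in:incr} persists when $\alpha$ is decreased, so Definition
\ref{def:incr} holds with the given $\alpha$ and some $\delta$. Put
$r=\exc{F(x)}{C}/(\alpha-1)$. By upper semicontinuity and the inclusion
$F(\bar x)+C\subseteq C$, one has $r<\delta$ for $x$ near $\bar x$. If $r=0$,
then $x\in\Sol$. Otherwise, apply Proposition \ref{pro:onestep}.
\end{proof}

The next example shows that Theorem \ref{thm:main} covers strictly more
systems than the original statement.

\begin{example}[A solution set which is not locally closed]
Let $g(s)=s^2$ for rational $s$ and $g(s)=0$ for irrational $s$. Take
$S=\R^2$, $C=[0,+\infty)$, $\bar x=\nullv$ and
$$
  F(x)=\{f(x)\},\qquad f(x)=x_1-g(x_2).
$$
For any $x$ and $r>0$, the point $z=x+(r,0)$ satisfies
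$$
  \ball{F(z)}{2r}=[f(x)-r,\,f(x)+3r]\subseteq\ball{F(x)+C}{r},
$$
so $F$ is metrically $C$-increasing with $\alpha=2$. As $|g(x_2)|\le|x|^2$,
the mapping $H(v)=\{v_1\}$ is a Lipschitz outer prederivative at $\nullv$. By
Theorem \ref{thm:main}, every $v$ with $v_1\ge0$ is tangent to $\Sol$ at
$\nullv$. On the other hand, for $s\ne0$ the point $(0,s)$ is a solution
exactly when $s$ is irrational. Hence the function $\exc{F(\cdot)}{C}$ is not
lower semicontinuous on any neighbourhood of $\nullv$, and the Ekeland
principle does not apply to it.
\end{example}

For completeness, the outer approximation and the resulting equality are
derived as well. The argument for the outer inclusion is a condensed form of
the one in \cite{Uder18}.

\begin{proposition}[Outer approximation and equality]\label{pro:outer}
Let $H$ be a Lipschitz inner prederivative of $F$ at $\bar x\in\Sol$. Then
\begin{equation}\label{in:outer}
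  \Tang{\Sol}{\bar x}\subseteq H^{+1}(\Tang{C}{y})\cap\Tang{S}{\bar x},
  \quad\forall y\in F(\bar x).
\end{equation}
If also $\nullv\in F(\bar x)$ and hypotheses (i) and (ii) of Theorem
\ref{thm:main} hold, then
$$
  \Tang{\Sol}{\bar x}=H^{+1}(C)\cap\Tang{S}{\bar x}.
$$
\end{proposition}

\begin{proof}
Let $x_k=\bar x+t_kv_k\in\Sol$, with $t_k\downarrow0$ and $v_k\to v$. Clearly
$v\in\Tang{S}{\bar x}$. Fix $y\in F(\bar x)$ and $w\in H(v)$. By the Lipschitz
property there are $w_k\in H(v_k)$ with $w_k\to w$. Since $H$ is an inner
prederivative, for large $k$ there are $c_k\in F(x_k)\subseteq C$ with
$|y+t_kw_k-c_k|=o(t_k)$. Thus $(c_k-y)/t_k\to w$, so $w\in\Tang{C}{y}$. This
proves \eqref{in:outer}. The equality follows from \eqref{in:main2} and from
\eqref{in:outer} with $y=\nullv$, because $\Tang{C}{\nullv}=C$.
\end{proof}

A fan $H(v)=\{\Lambda v:\ \Lambda\in\mathcal G\}$ generated by a bounded set
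$\mathcal G$ of linear mappings is Lipschitz, with constant
$\sup_{\Lambda\in\mathcal G}\|\Lambda\|$. Proposition \ref{pro:outer}
therefore contains Theorems 3.7 and 3.8 of \cite{Uder18}.


\section{An application to constrained optimization}\label{Sect4}

Given $\varphi:\R^n\longrightarrow\R$, consider the problem
\begin{equation}\tag{P}
  \min_{x\in S}\varphi(x)\quad\text{subject to}\quad F(x)\subseteq C.
\end{equation}
The Fr\'echet upper subdifferential $\FuD\varphi(\bar x)$ is the set of all
$w\in\R^n$ such that $\varphi(x)\le\varphi(\bar x)+\langle w,x-\bar
x\rangle+o(|x-\bar x|)$ as $x\to\bar x$. By the usual tangent cone argument,
the optimality condition of \cite[Proposition 4.1]{Uder18} now holds without
its semicontinuity hypotheses.

\begin{proposition}[Necessary optimality condition]
Let $\bar x$ be a local solution to $({\rm P})$ at which hypotheses (i) and
(ii) of Theorem \ref{thm:main} hold. Then
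$$
  \langle w,v\rangle\ge0,\quad\forall w\in\FuD\varphi(\bar x),\
  \forall v\in H^{+1}(C)\cap\WIang{S}{\bar x}.
$$
If $H$ is Lipschitz, $\WIang{S}{\bar x}$ can be replaced by
$\Tang{S}{\bar x}$.
\end{proposition}

\begin{proof}
In either case, Theorem \ref{thm:main} gives $t_k\downarrow0$ and $v_k\to v$
with $\bar x+t_kv_k\in\Sol$. For large $k$, local optimality implies
$$
  0\le\varphi(\bar x+t_kv_k)-\varphi(\bar x)\le t_k\langle w,v_k\rangle+o(t_k).
$$
Divide by $t_k$ and let $k\to\infty$.
\end{proof}


\end{document}
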